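# Lopsided convergence: a direct proof of its consequences for minsup problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Royset and Wets showed that, for feasible minsup problems on metric spaces, tight lopsided convergence of the bifunctions implies convergence of the optimal values. When the outer space is separable, it also implies convergence of the sets of near-optimal solutions for suitable vanishing tolerances. We prove this theorem, and its companions under weaker tightness assumptions, directly from the definitions and with no added hypothesis. The argument extracts one convergent subsequence in each variable and gives the tolerances by a formula. It needs neither hypo-convergence of slices, nor lower semicontinuous regularization, nor the level-set characterization of epi-convergence. Separability is required only of the solution set, and an elementary example shows that it cannot be dropped.

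**Keywords** Lopsided convergence · Minsup problems · Tightness · Near-optimal solutions · Epi-convergence · Lop-distance

**Mathematics Subject Classification** 49J45 · 65K10 · 90C31 · 90C47

## 1 Introduction

*Lopsided convergence* originates with Attouch and Wets [2] as a mode of convergence for bifunctions under which minsup problems are stable. Jofré and Wets [9] developed it for finite-valued bifunctions on product sets. Royset and Wets [13] then admitted arbitrary domains in a product of metric spaces, so that the constraints of the inner maximization may vary with the outer variable. Their main results [13, Theorems 4.7–4.9] describe the limiting behavior of optimal values and solutions. The strongest, Theorem 4.8, concerns tight lopsided convergence of feasible problems. It states that the values converge and, if the outer space is separable, that the whole solution set is a limit of sets of near-optimal solutions.

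The proof in [13] applies a general theorem on epi-convergence twice, first to the inner problem and then to the outer one. That theorem, which descends from [11, Theorem 7.31] and is restated for $\mathbb{R}^n$ in the tutorial [12], relies in turn on the level-set theorem of Beer, Rockafellar, and Wets [4].

We give a proof that uses neither theorem. Two one-sided inequalities for the inner suprema suffice, and each takes a few lines. One further cluster point shows both that the limiting value is finite and that the values converge. The statement about solution sets then reduces to a fact about sequences of numbers, which a single formula settles.

The theorem belongs to Royset and Wets, and the devices we use are classical. One-sided estimates for optimal value functions go back to Berge [5]. They were developed for sequences of problems by Lignola and Morgan [10] and recently by Cotrina, Fierro, and López [6]. Taking a cluster point of near-minimizers is the basic argument of epi- and $\Gamma$-convergence [1,7]. The insight that separability yields one sequence of levels for all points is from [4]. The domination of countably many sequences by a single one is du Bois-Reymond's principle [8], and our formula for it adapts a familiar metric on countable products. The contribution here is the shorter route from the definitions to the full theorem.

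Section 2 compares this route with the existing one, and Sect. 3 recalls the definitions. The complete proof is in Sect. 4. Section 5 adds the quantification theorem of [13].

In what follows, $(X,d_X)$ and $(Y,d_Y)$ are arbitrary metric spaces.

## 2 Motivation

### 2.1 The route through epi-convergence

Four tasks make up the proof. The table shows what each requires in [13] and here.

| Task | In [13] | Here |
|---|---|---|
| Lower bound on inner suprema | Theorem 4.3: three cases for a limit of epigraphical points | A supremum in the definition |
| Upper bound on inner suprema | Hypo-convergence of slices (Proposition 4.2), then Theorem 3.8(c) | One cluster point in $Y$ |
| Finiteness and convergence of values | Theorem 3.8(c), whose proof has three compactness arguments | One cluster point in $X$ |
| Vanishing tolerances | Theorem 3.8(e): regularize the functions, apply [4, Theorem 3.1], then approximate again to undo the regularization | Formula (3) |

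The textbook compactness argument [7, Chapter 7] already shortens the third task, and our treatment is a version of it. That argument does not address the fourth task, which is where [13] imports an outside theorem. Even in $\mathbb{R}^n$, the treatment in [11] goes through convergence of level sets.

### 2.2 A model case

A special case shows what the fourth task involves. Let $X$ be a countable set of nonnegative null sequences $x=(x(1),x(2),\dots)$ that contains the zero sequence. Give it the discrete metric, and let the $\nu$th problem be to minimize $x(\nu)$ over $X$. Every optimal value is zero, and every point minimizes the limiting objective, which vanishes identically.

The sets of $\varepsilon^\nu$-optimal solutions converge to $X$ exactly when each $x\in X$ satisfies $x(\nu)\le\varepsilon^\nu$ for large $\nu$. The theorem therefore contains the statement that countably many null sequences are eventually dominated by a single null sequence. We shall see that the general case needs only this statement and the closedness of inner limits.

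## 3 Lopsided convergence

The notions in this section are those of [13].

### 3.1 Definition

A *bifunction* $F$ is a real-valued function on a nonempty subset of $X\times Y$. We write its domain as $\{(x,y): x\in C,\ y\in D(x)\}$, where $D(x)\neq\emptyset$ for all $x\in C$. Its *sup-projection* and *minsup-value* are

$$f(x):=\begin{cases}\sup_{y\in D(x)}F(x,y)&\text{if }x\in C,\\ \infty&\text{otherwise,}\end{cases}\qquad\qquad v:=\inf_{x\in X}f(x).$$

Note that $f$ never takes the value $-\infty$, although $v$ may. We call $F$ *feasible* if $v<\infty$. In [13], $f$ is restricted to $\operatorname{dom}f:=\{x: f(x)<\infty\}$, and feasibility is expressed by saying that the sup-projection exists.

For bifunctions $F^\nu$, $\nu\in\mathbb{N}=\{1,2,\dots\}$, the corresponding objects are $C^\nu$, $D^\nu$, $f^\nu$, and $v^\nu$. When all the bifunctions are feasible, the *minsup-points* of $F$ and the *$\varepsilon$-minsup-points* of $F^\nu$, for $\varepsilon\ge0$, form the sets

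$$S:=\{x: f(x)\le v\}\subset C,\qquad S^\nu(\varepsilon):=\{x: f^\nu(x)\le v^\nu+\varepsilon\}\subset C^\nu.$$

The letter $N$ always denotes an infinite subset of $\mathbb{N}$, and $\xrightarrow{N}$ denotes convergence along it. For sets $E^\nu$ in a metric space, $\operatorname{OutLim}E^\nu$ consists of the limits of points of $E^\nu$ along some $N$, and

$$\operatorname{InnLim}E^\nu:=\{x:\operatorname{dist}(x,E^\nu)\to0\}\subset\operatorname{OutLim}E^\nu.$$

The inner limit is closed by the triangle inequality. We write $E^\nu\to E$ when both limits equal $E$.

**Definition 3.1** (*Lopsided convergence*) The bifunctions $F^\nu$ *lop-converge* to $F$ if the following hold.

(a) Let $u^\nu\in C^\nu\xrightarrow{N}u$. If $u\in C$, then every $y\in D(u)$ admits $y^\nu\in D^\nu(u^\nu)\xrightarrow{N}y$ with $\liminf_{\nu\in N}F^\nu(u^\nu,y^\nu)\ge F(u,y)$. If $u\notin C$, then there are $y^\nu\in D^\nu(u^\nu)$ with $F^\nu(u^\nu,y^\nu)\xrightarrow{N}\infty$.

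(b) Every $x\in C$ admits $x^\nu\in C^\nu\to x$ with the following property. Whenever $y^\nu\in D^\nu(x^\nu)\xrightarrow{N}y$, the quantity $\limsup_{\nu\in N}F^\nu(x^\nu,y^\nu)$ is at most $F(x,y)$ if $y\in D(x)$, and equals $-\infty$ otherwise.

### 3.2 Tightness

We use the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$.

**Definition 3.2** (*Ancillary-tight and tight lop-convergence*) Lop-convergence is *ancillary-tight* if, for each $x\in C$, the sequence $x^\nu$ in Definition 3.1(b) can be selected so that every $\varepsilon>0$ admits a compact $B_\varepsilon\subset Y$ with

$$\sup_{y\in D^\nu(x^\nu)\cap B_\varepsilon}F^\nu(x^\nu,y)\ge f^\nu(x^\nu)-\varepsilon\quad\text{for all large }\nu.$$

It is *tight* if, in addition, every $\varepsilon>0$ admits a compact $A_\varepsilon\subset X$ with

$$\inf_{x\in C^\nu\cap A_\varepsilon}f^\nu(x)\le v^\nu+\varepsilon\quad\text{for all large }\nu.$$

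The set $B_\varepsilon$ may depend on $x$. Under ancillary-tightness we fix one such sequence for each $x\in C$ and denote it by $r^\nu(x)$. Thus $r^\nu(x)\in C^\nu$ and $r^\nu(x)\to x$.

## 4 Consequences of lopsided convergence

### 4.1 Basic properties

The inner variable enters the proof only through the following two inequalities.

**Proposition 4.1** (Bounds on sup-projections) *Let $F^\nu$ lop-converge to $F$. Then*

$$f(u)\le\liminf_{\nu\in N}f^\nu(u^\nu)\quad\text{whenever }u^\nu\in C^\nu\xrightarrow{N}u.\tag{1}$$

*If the convergence is ancillary-tight, then also*

$$\limsup f^\nu(r^\nu(x))\le f(x)\quad\text{for all }x\in C.\tag{2}$$

*Proof* We have $f^\nu(u^\nu)\ge F^\nu(u^\nu,y^\nu)$ for any $y^\nu\in D^\nu(u^\nu)$. By Definition 3.1(a), the right-hand side of (1) is therefore $\infty$ if $u\notin C$, and is at least $F(u,y)$ for every $y\in D(u)$ if $u\in C$. This is (1).

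Put $x^\nu=r^\nu(x)$ and suppose that (2) fails. Then $f(x)$ is finite and, for some $\varepsilon>0$, we have $f^\nu(x^\nu)>f(x)+2\varepsilon$ for infinitely many $\nu$. For all large such $\nu$, ancillary-tightness gives $y^\nu\in D^\nu(x^\nu)\cap B_\varepsilon$ with

$$F^\nu(x^\nu,y^\nu)>f(x)+\varepsilon.$$

By compactness, the points $y^\nu$ converge along some $N$. Both alternatives in Definition 3.1(b) give $\limsup_{\nu\in N}F^\nu(x^\nu,y^\nu)\le f(x)$, a contradiction. □

### 4.2 Consequence for minsup problems

Parts (a) and (b) of the next theorem contain [13, Theorem 4.7]. Parts (c)–(e) contain [13, Theorem 4.8].

**Theorem 4.2** (Convergence of minsup-values and minsup-points) *Let $F$ and $F^\nu$, $\nu\in\mathbb{N}$, be feasible bifunctions such that $F^\nu$ lop-converges to $F$.*

(a) *If points $u^\nu\in S^\nu(0)$ converge along some $N$, then $\liminf_{\nu\in N}v^\nu\ge v$.*

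(b) *If the convergence is ancillary-tight, then $\limsup v^\nu\le v$, and $\operatorname{OutLim}S^\nu(\varepsilon^\nu)\subset S$ whenever $0\le\varepsilon^\nu\to0$. In the situation of (a), one then has $v^\nu\xrightarrow{N}v$.*

*If the convergence is tight, then moreover:*

(c) *$v$ is finite and $v^\nu\to v$;*

(d) *$S\subset\operatorname{InnLim}S^\nu(\varepsilon)$ for every $\varepsilon>0$;*

(e) *if $S$ is separable, in particular if $X$ is, there are $\varepsilon^\nu\downarrow0$ such that $S^\nu(\varepsilon^\nu)\to S$.*

*Proof* For (a), let $u$ be the limit. By (1), $v\le f(u)\le\liminf_{\nu\in N}v^\nu$.

For (b), the inequality $v^\nu\le f^\nu(r^\nu(x))$ and (2) give $\limsup v^\nu\le f(x)$ for every $x\in C$. Hence $\limsup v^\nu\le v$, which together with (a) yields the last assertion. If $u^\nu\in S^\nu(\varepsilon^\nu)\xrightarrow{N}u$, then (1) gives

$$f(u)\le\liminf_{\nu\in N}(v^\nu+\varepsilon^\nu)\le v,$$

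so $u\in S$.

For (c), let $\lambda=\liminf v^\nu$. By (b), $\lambda\le v<\infty$. Choose $N$ and real numbers $\alpha^\nu>v^\nu$ with $\alpha^\nu\xrightarrow{N}\lambda$; this is possible even if $\lambda=-\infty$. Given $\varepsilon>0$, tightness provides $u^\nu\in C^\nu\cap A_\varepsilon$ with $f^\nu(u^\nu)<\alpha^\nu+\varepsilon$ for all large $\nu\in N$. These points have a cluster point $u$, and (1) gives

$$f(u)\le\lambda+\varepsilon.$$

Since $f(u)>-\infty$, the number $\lambda$ is finite. Since $v\le f(u)$ and $\varepsilon$ is arbitrary, $v\le\lambda\le\limsup v^\nu\le v$.

For (d), associate with each $x\in S$ the optimality gaps

$$g^\nu(x):=f^\nu(r^\nu(x))-v^\nu\in[0,\infty].$$

By (2) and (c), $g^\nu(x)\to0$. Since $r^\nu(x)\to x$, and $g^\nu(x)\le\varepsilon$ implies $r^\nu(x)\in S^\nu(\varepsilon)$, part (d) follows.

For (e), if $S=\emptyset$, take $\varepsilon^\nu=1/\nu$ and use (b). Otherwise, let $x_1,x_2,\dots$ be dense in $S$, repetitions allowed, and set

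$$\varepsilon^\nu:=\frac1\nu+\sup_{\mu\ge\nu,\ k\in\mathbb{N}}\ \min\Big\{\frac1k,\ g^\mu(x_k)\Big\}.\tag{3}$$

The minimum exceeds a given $\delta>0$ for only finitely many pairs $(\mu,k)$, because this requires $k<1/\delta$ and each such $k$ allows only finitely many $\mu$. Hence $\varepsilon^\nu\downarrow0$. For fixed $k$ and all large $\nu$,

$$g^\nu(x_k)=\min\{1/k,\ g^\nu(x_k)\}\le\varepsilon^\nu,$$

so $r^\nu(x_k)\in S^\nu(\varepsilon^\nu)$. The closed set $\operatorname{InnLim}S^\nu(\varepsilon^\nu)$ therefore contains every $x_k$, and hence contains $S$. By (b), the outer limit is contained in $S$. □

This completes the proof of the main theorem. The remaining result of [13, Sect. 4.2], Theorem 4.9, is an immediate consequence. We abbreviate lower semicontinuous to lsc.

**Corollary 4.3** (Existence of minsup-points) *Let $F$ and $F^\nu$ be feasible, with $F^\nu$ lop-converging ancillary-tightly to $F$. Assume that each $f^\nu$ is lsc and that $\operatorname{dom}f^\nu$ lies in a compact set $K^\nu$. Then each $S^\nu(0)$ is nonempty, and all cluster points of any sequence $u^\nu\in S^\nu(0)$ belong to $S$.*

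*Proof* The lsc function $f^\nu$ attains its minimum on $K^\nu$ and equals $\infty$ elsewhere. Apply Theorem 4.2(b) with $\varepsilon^\nu=0$. □

**Absence of separability.** For the need for separability, [13] refers to a counterexample in [4], which assumes the continuum hypothesis. The model case of Sect. 2.2 gives one without that assumption. Let $X$ consist of *all* nonnegative null sequences, with the discrete metric, and let $Y=\{0\}$. On $X\times Y$, put $F=0$ and $F^\nu(x,0)=x(\nu)$.

Convergent sequences in $X$ are eventually constant, so $F^\nu$ lop-converges to $F$. The convergence is tight: take $B_\varepsilon=Y$, and let $A_\varepsilon$ consist of the zero sequence. Here $v^\nu=v=0$ and $S=X$. Given $0\le\varepsilon^\nu\to0$, the point $x$ with $x(\nu)=\varepsilon^\nu+1/\nu$ is at distance 1 from every $S^\nu(\varepsilon^\nu)$. The conclusion of Theorem 4.2(e) thus fails for every choice of tolerances.

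### 4.3 Consequence for epigraphs

The epigraphs $\operatorname{epi}f:=\{(x,\alpha)\in X\times\mathbb{R}: f(x)\le\alpha\}$ played no role above. The statements about them in [13, Theorems 4.3 and 4.4] are the geometric form of (1) and (2).

**Corollary 4.4** (Epi-convergence of sup-projections) *If $F^\nu$ lop-converges to $F$, then $\operatorname{OutLim}(\operatorname{epi}f^\nu)\subset\operatorname{epi}f$. If the convergence is ancillary-tight, then $\operatorname{epi}f^\nu\to\operatorname{epi}f$.*

*Proof* If $(u^\nu,\alpha^\nu)\in\operatorname{epi}f^\nu\xrightarrow{N}(u,\alpha)$, then $f(u)\le\alpha$ by (1). Under ancillary-tightness, let $(x,\alpha)\in\operatorname{epi}f$. By (2), the points $\big(r^\nu(x),\max\{\alpha,f^\nu(r^\nu(x))\}\big)$ lie in $\operatorname{epi}f^\nu$ for large $\nu$ and converge to $(x,\alpha)$. □

## 5 Quantification of lopsided convergence

We finish by deriving [13, Theorem 5.4]. Beyond Corollary 4.4, the argument is the standard comparison of set-convergence with convergence of distance functions [3,11]. We include it for completeness and claim no simplification of that comparison.

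Equip $X\times\mathbb{R}$ with the maximum metric $d$, and fix $\bar z=(\bar x,0)$ for some $\bar x\in X$. For feasible bifunctions, the functions $h=\operatorname{dist}(\cdot,\operatorname{epi}f)$ and $h^\nu=\operatorname{dist}(\cdot,\operatorname{epi}f^\nu)$ are finite and 1-Lipschitz. The *lop-distance* of [13] is

$$d\!l^{\mathrm{lop}}(F^\nu,F):=\int_0^\infty\Delta^\nu(\rho)e^{-\rho}\,d\rho,\qquad\text{where }\ \Delta^\nu(\rho):=\sup_{d(z,\bar z)\le\rho}|h^\nu(z)-h(z)|.$$

**Theorem 5.1** (Quantification of lop-convergence) *Let $F$ and $F^\nu$ be feasible bifunctions with lsc sup-projections.*

(a) *If $d\!l^{\mathrm{lop}}(F^\nu,F)\to0$, then there are bifunctions $\widetilde F^\nu$ and $\widetilde F$, with sup-projections $f^\nu$ and $f$, such that $\widetilde F^\nu$ lop-converges to $\widetilde F$.*

(b) *If $F^\nu$ lop-converges ancillary-tightly to $F$ and the closed balls of $X$ are compact, then $d\!l^{\mathrm{lop}}(F^\nu,F)\to0$.*

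*Proof* For (a), define $\widetilde F(x,y)=f(x)$ on $\operatorname{dom}f\times Y$, and define $\widetilde F^\nu$ likewise. Since $\Delta^\nu$ is nondecreasing, $e^{-\rho}\Delta^\nu(\rho)\le d\!l^{\mathrm{lop}}(F^\nu,F)$. Hence $h^\nu\to h$ pointwise.

Let $u^\nu\in\operatorname{dom}f^\nu\xrightarrow{N}u$, and let $\alpha$ be any real number exceeding $\liminf_{\nu\in N}f^\nu(u^\nu)$. Then $h^\nu(u,\alpha)\le d_X(u,u^\nu)$ for infinitely many $\nu\in N$, so $h(u,\alpha)=0$. As $\operatorname{epi}f$ is closed, $f(u)\le\alpha$. Thus $f(u)\le\liminf_{\nu\in N}f^\nu(u^\nu)$, which gives Definition 3.1(a) for the new bifunctions with constant $y^\nu$.

For $x\in\operatorname{dom}f$, we have $h^\nu(x,f(x))\to0$, so there are $(x^\nu,\alpha^\nu)\in\operatorname{epi}f^\nu$ converging to $(x,f(x))$. Then $\limsup f^\nu(x^\nu)\le f(x)$, which gives Definition 3.1(b).

For (b), fix $z$. By Corollary 4.4, every point of $\operatorname{epi}f$ is a limit of points of $\operatorname{epi}f^\nu$, so $\limsup h^\nu(z)\le h(z)$. Choose $z^\nu\in\operatorname{epi}f^\nu$ with $d(z,z^\nu)\le h^\nu(z)+1/\nu$. These points are bounded. They therefore have a cluster point along a subsequence on which $h^\nu(z)$ tends to its lower limit. That point lies in $\operatorname{epi}f$ by Corollary 4.4, so $h(z)\le\liminf h^\nu(z)$.

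The 2-Lipschitz functions $h^\nu-h$ thus tend to zero pointwise, and hence uniformly on compact sets. This gives $\Delta^\nu(\rho)\to0$ for every $\rho\ge0$. Since $\Delta^\nu(\rho)\le\sup_\mu\Delta^\mu(0)+2\rho$, dominated convergence completes the proof. □
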